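\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Fid}{Fid}
\DeclareMathOperator{\Sum}{Sum}
\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\GS}{GS}

\title{Threshold Energy of Spherical Spin Glasses with Constrained Overlaps: Ultrametrics and Tree Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which overlap constraints can be imposed on $n$ copies of a spherical spin glass without lowering the energy that an algorithm can reach. We consider finite even mixtures without external field, and algorithms that are Lipschitz in the disorder. We compute the threshold of every constraint $Q$ and, when each copy has an interaction of degree at least four, we find all constraints that cost nothing. If the copies share a Hamiltonian containing two or more degrees, these are the ultrametric matrices, up to sign flips. In the pure $p$-spin model with even $p\ge4$, they are the matrices for which $-\log Q$ is the distance function of a forest, up to sign flips. For this pure model we also prove two results on the ground state energy per copy. For long Markov chains of copies with small steps it converges to the threshold $2\sqrt{(p-1)/p}$, and for the least favorable constraint it is of order $n^{1/p-1/2}$.
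\end{abstract}

\maketitle

\section{Introduction}

In \cite{Subag}, Subag constructed an algorithm that reaches the energy $\int_0^1\sqrt{\xi''}$ in the spherical mixed $p$-spin model without external field. Huang and Sellke \cite{HS1,HS2} proved that no algorithm that is Lipschitz in the disorder does better. For the pure $p$-spin model this value is the threshold energy $E_\infty$ of \cite{ABC,CK}.

This paper concerns $n$ copies of the model whose overlap matrix is constrained to be $Q$. Panchenko and Talagrand \cite{PT} bounded the free energy of this system, and Ko \cite{Ko} proved that their bound is sharp. We ask for which $Q$ a Lipschitz algorithm can bring all of the copies to the threshold at once, and we call such constraints \emph{free}. We work throughout with finite even mixtures and no external field.

Ultrametric constraints are known to be free, because incremental algorithms can be made to branch \cite{Subag,AM,HS3}. One might expect that there are no others outside of the $2$-spin model, which is already exceptional in \cite{PT}. We prove this when the copies share a mixture containing two or more degrees, and we show that it fails in every pure model with even $p\ge4$. There the three-point condition of ultrametricity is replaced by the four-point condition that characterizes tree metrics \cite{Bun}. Both statements are cases of one classification, in which the copies may have different mixtures.

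The simplest new example is the Markov chain $Q_{jk}=e^{-\tau|j-k|}$. These are the correlations of the aging solution proposed by Cugliandolo and Kurchan \cite{CK}, at zero temperature and after a change of time. We prove that in the pure model the ground state energy per copy of this constraint tends to $E_\infty$ as $\tau\to0$ and $n\tau\to\infty$. This describes $E_\infty$ without reference to algorithms, dynamics or critical points. We also find the order of the smallest ground state energy over all constraints in the pure model.

The classification rests on a formula for the threshold of an arbitrary constraint. It is a noncommutative analogue of the zero-field multi-species formula in \cite{HS2}. The upper bound in \cite{HS2} comes from the branching overlap gap property, whereas ours uses Morse theory and the symmetry $\sigma\mapsto-\sigma$. Our algorithm is Subag's Hessian ascent, with a feedback term in the spirit of Blackwell \cite{Bl} that steers the overlap matrix.

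Further results on the equilibrium theory of constrained copies can be found in \cite{KoCS,AZ,Chen}.

\section{Model Description}

Fix $n\ge1$ and let $S_N$ be the sphere of radius $\sqrt N$ in $\R^N$. A configuration is an $N\times n$ matrix $\sigma$ with columns $\sigma(1),\dots,\sigma(n)$, and its overlap matrix is $R(\sigma)=\sigma^\T\sigma/N$. The Hamiltonian is
\[
H_N(\sigma)=\sum_{j\le n}\sum_{p}\frac{\beta_p(j)}{N^{(p-1)/2}}\big\langle g_p,\sigma(j)^{\otimes p}\big\rangle ,
\]
where $p$ ranges over a finite set of positive even integers, $\beta_p(j)\ge0$, and the tensors $g_p$ have independent standard Gaussian entries. We regard $g=(g_p)_p$ as a single Euclidean vector.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\odot$ for the Hadamard product, and $\Gamma_n$ for the cone of positive semidefinite $n\times n$ matrices. Let
\[
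\xi_{jk}(x)=\sum_p\beta_p(j)\beta_p(k)x^p,\qquad \xi''(\Phi)=\big(\xi_{jk}''(\Phi_{jk})\big)_{j,k\le n}.
\]
A \emph{constraint} is a matrix $Q\in\Gamma_n$ with unit diagonal, possibly singular. As in \cite{Ko}, we set
\[
Q_N^\epsilon=\big\{\sigma\in S_N^n : \|R(\sigma)-Q\|_\infty\le\epsilon\big\}.
\]
An \emph{$L$-Lipschitz algorithm} is a sequence of $L$-Lipschitz maps $g\mapsto\mathcal A_N(g)\in\R^{N\times n}$, with $L$ independent of $N$. Randomized algorithms are covered by conditioning on their random seed.

\subsection{The Threshold and the Free Constraints}

The fidelity of $A,B\in\Gamma_n$ is $\Fid(A,B)=\tr\,(A^{1/2}BA^{1/2})^{1/2}$. It has the standard representations \cite{BJL}
\begin{equation}\label{eq:fid}
\Fid(A,B)=\inf_{Z>0}\frac{\langle Z^{-1},A\rangle+\langle Z,B\rangle}{2}=\max_{u,v}\sum_{j\le n}\langle u_j,v_j\rangle ,
\end{equation}
where $(u_j)$ and $(v_j)$ are families of vectors with Gram matrices $A$ and $B$. For any two such families, $\Fid(A,B)$ is also the nuclear norm of $\sum_ju_jv_j^\T$. For $\Phi,A,Q\in\Gamma_n$, define
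\begin{equation}\label{eq:alg}
f(\Phi,A)=\Fid\big(A,\xi''(\Phi)\odot A\big),\qquad
\ALG(Q)=\sup\sum_{0\le i<r}f(Q_i,Q_{i+1}-Q_i).
\end{equation}
The supremum is over all $r\ge1$ and all sequences $0=Q_0\le Q_1\le\dots\le Q_r=Q$.

\begin{theo}\label{th:formula}
Let $Q$ be a constraint and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] There is a Lipschitz algorithm such that, with probability tending to one, $\mathcal A_N(g)\in Q_N^\epsilon$ and $H_N(\mathcal A_N(g))\ge N(\ALG(Q)-\epsilon)$.
\item[(b)] There is $\eta>0$ with the following property. For every $L$ there is $c>0$ such that, for large $N$, every $L$-Lipschitz algorithm satisfies
\[
\pP\big(\mathcal A_N(g)\in Q_N^\eta,\ H_N(\mathcal A_N(g))\ge N(\ALG(Q)+\epsilon)\big)\le e^{-cN}.
\]
\end{enumerate}
\end{theo}

The threshold of the $j$th copy alone is $E_j=\int_0^1\xi_{jj}''(x)^{1/2}dx$, and $\ALG(Q)\le\sum_jE_j$ by \eqref{eq:trivial} below. We say that $Q$ is \emph{free} if equality holds. A symmetric matrix $U$ with nonnegative entries is \emph{ultrametric} if
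\begin{equation}\label{eq:three}
U_{jl}\ge\min(U_{jk},U_{kl})\quad\text{for all }j,k,l,
\end{equation}
and it is \emph{tree-like} if
\begin{equation}\label{eq:four}
U_{jk}U_{lm}\ge\min(U_{jl}U_{km},\,U_{jm}U_{kl})\quad\text{for all }j,k,l,m.
\end{equation}
The indices need not be distinct. Our main result is the following classification.

\begin{theo}\label{th:main}
Suppose that for each $j$ there is $p\ge4$ with $\beta_p(j)>0$. A constraint $Q$ is free if and only if
\[
Q_{jk}=a_ja_kU_{jk}
\]
for an ultrametric matrix $U$ and nonzero reals $a_j$ such that the sequences $(\beta_p(j)a_j^p)_p$ and $(\beta_p(k)a_k^p)_p$ are proportional whenever $U_{jk}>0$.
\end{theo}

In particular, two copies can have a nonzero overlap at no cost only if their Hamiltonians agree up to a dilation and a constant factor. A \emph{sign flip} replaces $Q_{jk}$ by $s_js_kQ_{jk}$ for some $s\in\{\pm1\}^n$.

\begin{cor}\label{cor:dich}
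Suppose that $\beta_p(j)=b_j\gamma_p$ with all $b_j>0$.
\begin{enumerate}
\item[(a)] If at least two of the $\gamma_p$ are nonzero, then $Q$ is free if and only if it is ultrametric after a sign flip.
\item[(b)] If exactly one $\gamma_p$ is nonzero and $p\ge4$, then $Q$ is free if and only if it is tree-like after a sign flip.
\end{enumerate}
\end{cor}

\noindent\textbf{Remark.} For a constraint, \eqref{eq:four} is the four-point condition for $d_{jk}=-\log Q_{jk}$. By \cite{Bun}, it says that the copies can be placed on a weighted forest so that $d_{jk}$ is their distance. For three copies it reduces to $Q_{13}\ge Q_{12}Q_{23}$ and its permutations. The set of free triples therefore has nonempty interior in case (b), and empty interior in case (a).

\subsection{The Ground State Energy of Pure Models}

The last two results concern the pure model with even $p\ge4$ and $\beta_p(j)=1$ for all $j$. Here $E_j=E_\infty:=2\sqrt{(p-1)/p}$. Let
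\[
\GS(Q)=\limsup_{N\to\infty}\frac1N\E\max_{R(\sigma)=Q}H_N(\sigma).
\]
The positive constants $c_p$ and $C_p$ depend only on $p$.

\begin{theo}\label{th:markov}
In this pure model, if $Q_{jk}=e^{-\tau|j-k|}$ with $0<\tau\le1$, then
\[
E_\infty=\frac{\ALG(Q)}n\le\frac{\GS(Q)}n\le E_\infty+C_p\Big(\tau^2+\frac1{n\tau}\Big).
\]
\end{theo}

\begin{theo}\label{th:worst}
In this pure model, let $F(Q)=\Fid(Q,Q^{\odot(p-1)})$. For every $n$ and every constraint,
\begin{equation}\label{eq:factor}
E_\infty F(Q)\le\ALG(Q)\le\GS(Q)\le\sqrt p\,F(Q).
\end{equation}
Moreover, with the infima taken over all $n\times n$ constraints,
\[
c_p\,n^{\frac12+\frac1p}\le\inf_Q\ALG(Q)\le\inf_Q\GS(Q)\le C_p\,n^{\frac12+\frac1p}.
\]
\end{theo}

\subsection{Outline of the Paper}
Section~\ref{sec:prelim} collects properties of \eqref{eq:alg} and locates the spectral edge of the Hessian. The two halves of Theorem~\ref{th:formula} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:free} classifies the free constraints, and Section~\ref{sec:gs} treats the ground state energy.

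\section{The Functional and the Spectrum of the Hessian}\label{sec:prelim}

The function $f$ is continuous, nonnegative, and homogeneous of degree one in $A$. By \eqref{eq:fid} and the Schur product theorem, it is nondecreasing in $\Phi$. It follows that
\begin{equation}\label{eq:paths}
\ALG(Q)=\sup_\Phi\int f(\Phi(t),\Phi'(t))\,dt,
\end{equation}
where $\Phi$ runs over piecewise linear nondecreasing paths from $0$ to $Q$. Indeed, the integral along the linear interpolation of a sequence is at least the sum in \eqref{eq:alg}, and each integral is a limit of such sums. We may parametrize paths so that $\tr\Phi(t)=t$. The last expression in \eqref{eq:fid} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:trivial}
f(\Phi,A)\le\sum_{j}\xi_{jj}''(\Phi_{jj})^{1/2}A_{jj},\qquad
\ALG(Q)\le\sum_j\int_0^{Q_{jj}}\xi_{jj}''(x)^{1/2}dx.
\end{equation}
Appending one step to a sequence gives
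\begin{equation}\label{eq:dp}
\ALG(\Phi+A)\ge\ALG(\Phi)+f(\Phi,A)\quad\text{for }\Phi,A\in\Gamma_n.
\end{equation}

\begin{lem}\label{lem:usc}
For $Q\in\Gamma_n$, we have $\ALG(Q+\delta I)\to\ALG(Q)$ as $\delta\downarrow0$. In particular, $\ALG$ is upper semicontinuous.
\end{lem}

\begin{proof}
Let $T=Q^{1/2}(Q+\delta I)^{-1/2}$. If $(Q_i)$ ends at $Q+\delta I$ and has increments $A_i$, then $(TQ_iT)$ ends at $Q$. Since $T$ is a contraction and $\tr((T-I)^2(Q+\delta I))\le n\delta$,
\[
\sum_i\|TA_iT-A_i\|\le2\sum_i\|(T-I)A_i^{1/2}\|\,\|A_i^{1/2}\|\le2\sqrt{n\delta\tr(Q+\delta I)}.
\]
This also bounds each $\|TQ_iT-Q_i\|$. For bounded $\Phi$ and $\tr A=1$, approximate $f$ within $\epsilon$ by a Lipschitz function, and extend it homogeneously in $A$. We see that the sums \eqref{eq:alg} for the two sequences differ by at most $C\epsilon+C_\epsilon\sqrt\delta$. Both claims follow, because $\ALG$ is nondecreasing by \eqref{eq:dp}.
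\end{proof}

From now on we rescale, and write
\[
h(X)=H_N(\sqrt NX)/N,\qquad \cB=\{X\in\R^{N\times n}:\|X\|^2\le n+2\}.
\]
Let $\cG$ be the closed convex set of $g$ for which every $g_p$ has injective norm at most $C\sqrt N$. A standard net argument gives $\pP(\cG)\ge1-e^{-N}$ for large $C$. On $\cG$, the function $h$ and its first three derivatives are bounded in operator norm on any ball of fixed radius, uniformly in $N$. On such a ball, replacing $g$ by any $g'$ changes these quantities by $O(\|g-g'\|/\sqrt N)$.

For a symmetric $n\times n$ matrix $\Lambda$, define a symmetric operator $M(X,\Lambda)$ on $\R^{N\times n}$ and a number $\ell(\Phi,\Lambda)$ by
\begin{align*}
\langle M(X,\Lambda)Y,Y\rangle&=\tfrac12D^2h(X)[Y,Y]-\langle\Lambda,Y^\T Y\rangle,\\
\ell(\Phi,\Lambda)&=\max\big\{f(\Phi,A)-\langle\Lambda,A\rangle : A\in\Gamma_n,\ \tr A=1\big\}.
\end{align*}
Eigenvalues are listed in decreasing order, $\lambda_1\ge\lambda_2\ge\cdots$.

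We use the following known result. Let $W_1,\dots,W_n$ be independent $N\times N$ GOE matrices with off-diagonal variance $1/N$, and let $D_0,\dots,D_n$ be real symmetric $n\times n$ matrices. Almost surely, the spectral distribution of $D_0\otimes I+\sum_{a\ge1}D_a\otimes W_a$ converges to a deterministic measure, and the largest eigenvalue converges to the right endpoint of its support \cite{HT,Sch}. By Lehner's formula \cite{Leh} (see also \cite[Lemma 2.4]{BBvH}), this endpoint is
\begin{equation}\label{eq:lehner}
\inf_{Z>0}\lambda_1\Big(D_0+Z^{-1}+\sum_{a\ge1}D_aZD_a\Big).
\end{equation}
By convexity, $Z$ may be taken to be real.

\begin{lem}\label{lem:spec}
For all $\epsilon,B>0$ there are $K$ and $c>0$ such that, with probability tending to one, for all $X\in\cB$ and $\|\Lambda\|\le B$,
\[
\lambda_K(M(X,\Lambda))\le\ell(X^\T X,\Lambda)+\epsilon,\qquad
\lambda_{\lceil cN\rceil}(M(X,\Lambda))\ge\ell(X^\T X,\Lambda)-\epsilon.
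\]
\end{lem}

\begin{proof}
Fix $X$ and $\Lambda$, and put $S=\xi''(X^\T X)$ and $\ell=\ell(X^\T X,\Lambda)$. Choose a subspace of dimension $N-n$ orthogonal to the columns of $X$. Let $M'$ be the compression of $M$ to matrices whose columns lie in this subspace. There the Hessians $G^j$ of the $n$ copies satisfy
\[
\E G^j_{ab}G^k_{cd}=S_{jk}(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})/N.
\]
Hence $M'$ has the law of $-\Lambda\otimes I+\sqrt{1-n/N}\sum_aD_a\otimes W_a$. Here the $W_a$ are GOE matrices of size $N-n$, and $2D_a$ is the diagonal matrix formed from the $a$th column of $S^{1/2}$. Since $\sum_aD_aZD_a=\frac14S\odot Z$, replacing $Z$ by $2Z$ turns \eqref{eq:lehner} into
\[
\inf_{Z>0}\ \max_{A\in\Gamma_n,\,\tr A=1}\Big(\frac{\langle Z^{-1},A\rangle+\langle Z,S\odot A\rangle}2-\langle\Lambda,A\rangle\Big)=\ell.
\]
The equality follows from the minimax theorem and \eqref{eq:fid}. Thus, for some $c>0$ and all large $N$, with probability at least $1/2$,
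\begin{equation}\label{eq:median}
\lambda_1(M')\le\ell+\epsilon/4,\qquad\lambda_{\lceil3cN\rceil}(M')\ge\ell-\epsilon/4.
\end{equation}
This is uniform in $X$ and $\Lambda$. Indeed, $(S,\Lambda)$ ranges over a compact set, and when the $W_a$ have operator norm at most $3$, the matrix above is continuous in $(S,\Lambda)$ uniformly in $N$.

Suppose that $\lambda_K(M')>\ell+\epsilon/2$ or $\lambda_{\lceil cN\rceil}(M')<\ell-\epsilon/2$, where $K\le cN$. By the Hoffman--Wielandt inequality, $M'$ is then at Euclidean distance at least $\epsilon\sqrt K/4$ from every matrix satisfying \eqref{eq:median}. As $M'$ is a $C/\sqrt N$-Lipschitz function of a standard Gaussian vector, this has probability at most $e^{-c_0K\epsilon^2N}$, with $c_0$ independent of $K$. By interlacing, $\lambda_{i+n^2}(M)\le\lambda_i(M')\le\lambda_i(M)$.

On $\cG$, the map $M$ is Lipschitz in $(X,\Lambda)$ for the operator norm, and $\ell$ is uniformly continuous. It is therefore enough to take a union bound over a net of size $e^{C(\epsilon,B)N}$. We choose $K$ large enough for this, and then increase it by $n^2$.
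\end{proof}

\section{Upper Bound --- Morse Theory}\label{sec:upper}

We first show that the configurations above $\ALG(Q)$ contain no antipodally symmetric sphere of large dimension. We then use an algorithm to build one. Let $\mathbb S^K$ be the unit sphere in $\R^{K+1}$.

\begin{lem}\label{lem:morse}
For every constraint $Q$ and $\epsilon>0$ there are $\eta>0$ and $K$ such that, with probability tending to one, there is no odd continuous map from $\mathbb S^K$ to
\[
\Sigma_N=\big\{X:\|X^\T X-Q\|_\infty\le2\eta,\ h(X)\ge\ALG(Q)+\epsilon\big\}.
\]
\end{lem}

\begin{proof}
\textit{Step 1:} We smooth the functional. By Lemma~\ref{lem:usc}, choose $\delta\in(0,1)$ with $\ALG(Q+2\delta I)\le\ALG(Q)+\epsilon/4$. Put $\eta=\delta/(2n)$ and $\epsilon'=\epsilon/(4n+4)$. Let $\rho$ be a smooth probability density supported on the matrices $0<B<\delta I$. Let $\kappa$ be a smooth nondecreasing function that vanishes on $[0,n+1]$, with $\kappa(n+2)>\sup_{\cB}|h|$ for all $g\in\cG$ and all $N$. Define the smooth nonnegative function
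\[
V(\Phi)=\int\ALG(\Phi+B)\rho(B)\,dB+\epsilon'\tr\Phi+\kappa(\tr\Phi),\qquad\Phi\in\Gamma_n.
\]
By \eqref{eq:dp} and the monotonicity of $f$, we have $V(\Phi+tA)-V(\Phi)\ge tf(\Phi,A)+t\epsilon'\tr A$ for $A\in\Gamma_n$ and $t>0$. Letting $t\to0$ gives
\begin{equation}\label{eq:super}
\ell(\Phi,\nabla V(\Phi))\le-\epsilon'.
\end{equation}
If $\|\Phi-Q\|_\infty\le2\eta$, then $\Phi\le Q+\delta I$ and $\tr\Phi\le n+1$, so $V(\Phi)\le\ALG(Q)+\epsilon/2$.

\textit{Step 2:} Consider the even function $\psi(X)=h(X)-V(X^\T X)$. On $\cG$ it satisfies $\psi\ge\epsilon/2$ on $\Sigma_N$, $\psi(0)\le0$, and $\psi<0$ on $\partial\cB$. If $X^\T Y=0$, then
\[
D^2\psi(X)[Y,Y]=2\big\langle M(X,\nabla V(X^\T X))Y,Y\big\rangle.
\]
Apply Lemma~\ref{lem:spec} with error $\epsilon'/2$, and use \eqref{eq:super}. There is $K$ such that, with probability tending to one, for every $X\in\cB$ we have $D^2\psi(X)\le-\epsilon'I$ on a subspace of codimension less than $K$.

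\textit{Step 3:} Morse functions are dense in the strong $C^2$ topology on the manifold $(\operatorname{int}\cB\setminus\{0\})/\pm$. Choose one whose even lift $\tilde\psi$ is within $\epsilon/8$ of $\psi$, and whose Hessian is within $\epsilon'/2$ of $D^2\psi$. Let $a\in(\epsilon/4,3\epsilon/8)$ be a regular value. The set $\mathcal Z=\{\tilde\psi\ge a\}$ is compact and contains $\Sigma_N$. All critical points of $-\tilde\psi$ have index less than $K$, so $\mathcal Z/\pm$ has the homotopy type of a CW complex of dimension less than $K$ \cite[\S3]{Mil}.

Let $w\in H^1(\mathcal Z/\pm;\mathbb Z_2)$ be the class of the double cover $\mathcal Z\to\mathcal Z/\pm$. The dimension bound gives $w^K=0$. An odd map $\mathbb S^K\to\mathcal Z$ would pull $w$ back to the generator of $H^1(\R P^K;\mathbb Z_2)$, whose $K$th power is nonzero. Hence no such map exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:formula}(b)]
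We prove the statement with $3\epsilon$ in place of $\epsilon$, taking $\eta$ and $K$ from Lemma~\ref{lem:morse}. Assume $L\ge1$ and put $x(g)=\mathcal A_N(g)/\sqrt N$. Let $\Omega$ be the set of $g\in\cG$ for which $\mathcal A_N(g)\in Q_N^\eta$ and $h_g(x(g))\ge\ALG(Q)+3\epsilon$. Let $r=t\sqrt N/L$. If the constant $t>0$ is small, then every $g$ within distance $r$ of $\Omega$ satisfies
\begin{equation}\label{eq:success}
\|x(g)^\T x(g)-Q\|_\infty\le2\eta,\qquad h_g(x(g))\ge\ALG(Q)+2\epsilon.
\end{equation}
It suffices to show that $\pP(\Omega)\le e^{-r^2/32}$ for large $N$. Suppose not. The Gaussian concentration inequality $\pP(\Omega)\,\pP(\operatorname{dist}(g,\Omega)>s)\le e^{-s^2/4}$ then gives
\begin{equation}\label{eq:boost}
\pP(\operatorname{dist}(g,\Omega)>r/2)\le e^{-r^2/32}.
\end{equation}

Let $N'$ be the least multiple of $2^{K+1}$ with $N'\ge N$. Tensor products of the two real Pauli matrices and the identity provide anticommuting symmetric orthogonal matrices $J_0,\dots,J_K$ of size $N'$. For $u\in\mathbb S^K$, the matrix $\sum_au_aJ_a$ is orthogonal. Let $O(u)$ consist of its first $N$ columns.

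Take a disorder $g'$ in dimension $N'$, and define $g_p(u)=(O(u)^\T)^{\otimes p}g'_p$. For each $u$, this is a standard Gaussian disorder in dimension $N$. Since every $p$ is even, $g(-u)=g(u)$. With probability tending to one, the map $u\mapsto g(u)$ is $N^C$-Lipschitz. Applying \eqref{eq:boost} on a net of $\mathbb S^K$ of polynomial size shows that, with probability tending to one, $g(u)$ satisfies \eqref{eq:success} for every $u$.

The map $X(u)=O(u)x(g(u))$ is odd and continuous, and $X(u)$ has the same Gram matrix as $x(g(u))$. Its energy is $h_{g'}(X(u))=\sqrt{N/N'}\,h_{g(u)}(x(g(u)))$. For large $N$ it therefore takes values in $\Sigma_{N'}$, which contradicts Lemma~\ref{lem:morse}.
\end{proof}

\section{Lower Bound --- Hessian Ascent with Feedback}\label{sec:lower}

We now prove Theorem~\ref{th:formula}(a). An eigenvector of the Hessian need not have the Gram matrix that a given path requires. We correct for this by taking the multiplier $\Lambda$ proportional to the current error.

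Fix $\epsilon\in(0,1/2)$. By \eqref{eq:paths}, choose a path $\Phi$ on $[0,n]$ with $\tr\Phi(t)=t$ and $\int f(\Phi,\Phi')>\ALG(Q)-\epsilon$. We will choose a large $\mu$, and then a large integer $r$. Put $\delta=n/r$, $\Phi_i=\Phi(i\delta)$ and $A_i=(\Phi_{i+1}-\Phi_i)/\delta$. For large $r$,
\begin{equation}\label{eq:riemann}
\sum_{i<r}\delta f(\Phi_i,A_i)\ge\ALG(Q)-\epsilon.
\end{equation}
Take $c$ from Lemma~\ref{lem:spec} with $B=\mu(2n+2)$.

\medskip\noindent\textit{Step 1: The iteration.} Start from $X_0=0$. Given $X_i$, put
\[
\Delta_i=X_i^\T X_i-\Phi_i,\qquad M_i=M(X_i,\mu\Delta_i),\qquad\ell_i=\ell(X_i^\T X_i,\mu\Delta_i).
\]
For a large constant $\nu$, let $\tilde M_i$ be the operator with quadratic form
\[
\langle M_iY,Y\rangle-\nu\big(\|X_i^\T Y\|^2+\langle\nabla h(X_i),Y\rangle^2\big).
\]
Let $m_i=\lambda_{\lfloor cN/2\rfloor}(\tilde M_i)$ and $T_i=\varphi(\tilde M_i-m_iI)$. Here $\varphi:\R\to[0,1]$ is smooth, equal to $0$ on $(-\infty,-\epsilon]$ and equal to $1$ on $[0,\infty)$. With independent uniform unit vectors $z_i\in\R^{N\times n}$, set
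\[
Y_i=\frac{T_iz_i}{\max(\|T_iz_i\|,\sqrt{c/(4n)})},\qquad X_{i+1}=X_i+\sqrt\delta\,Y_i.
\]
At least $\lfloor cN/2\rfloor$ of the $nN$ eigenvalues of $T_i$ equal $1$, and $z_i$ is independent of $T_i$. So with probability tending to one, $\|Y_i\|=1$ for all $i<r$. We work on this event, on $\cG$, and on the event in Lemma~\ref{lem:spec}.

Suppose that $X_i\in\cB$. Since $M_i-\tilde M_i$ has rank at most $n^2+1$, we have $m_i\ge\ell_i-\epsilon$. As $Y_i$ lies in the range of $T_i$, it follows that $\langle\tilde M_iY_i,Y_i\rangle\ge\ell_i-2\epsilon$. Both $M_i$ and $\ell_i$ are bounded in terms of $\mu$. For $\nu=C_\mu/\delta^2$ we obtain
\begin{equation}\label{eq:step}
\langle M_iY_i,Y_i\rangle\ge\ell_i-2\epsilon,\qquad\|X_i^\T Y_i\|\le\delta,\qquad|\langle\nabla h(X_i),Y_i\rangle|\le\delta.
\end{equation}
In particular $\|X_{i+1}\|^2\le\|X_i\|^2+\delta+2\sqrt n\,\delta^{3/2}$. By induction, all iterates lie in $\cB$ when $\delta$ is small.

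\medskip\noindent\textit{Step 2: The energy.} Let $\Psi_i=h(X_i)-\frac\mu2\|\Delta_i\|^2$, so that $\Psi_0=0$. By \eqref{eq:step},
\[
\Delta_{i+1}=\Delta_i+\delta(Y_i^\T Y_i-A_i)+O(\delta^{3/2}).
\]
Taylor's formula, \eqref{eq:step} and the definition of $\ell$ now give
\begin{align}
\Psi_{i+1}-\Psi_i&\ge\delta\big(\langle M_iY_i,Y_i\rangle+\langle\mu\Delta_i,A_i\rangle\big)-C_\mu\delta^{3/2}\notag\\
&\ge\delta\big(f(X_i^\T X_i,A_i)-3\epsilon\big),\label{eq:gain}
\end{align}
provided that $\delta$ is small in terms of $\mu$ and $\epsilon$. Since $f\ge0$, we have $\Psi_i\ge-3n\epsilon$. Since $h$ is bounded on $\cB$, this implies $\|\Delta_i\|^2\le C/\mu$ with $C$ independent of $\mu$.

Choose $\mu$ so large that this forces $\|\Delta_i\|\le\epsilon$ and $f(X_i^\T X_i,A_i)\ge f(\Phi_i,A_i)-\epsilon$. Summing \eqref{eq:gain} and using \eqref{eq:riemann}, we get
\[
h(X_r)\ge\ALG(Q)-(4n+1)\epsilon,\qquad\|X_r^\T X_r-Q\|\le\epsilon.
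\]
The output is obtained by replacing each column $x$ of $X_r$ with $\sqrt Nx/\max(\|x\|,1/2)$. This changes the normalized energy and the overlaps by $O(\epsilon)$.

\medskip\noindent\textit{Step 3: The Lipschitz bound.} By averaging, we can fix the vectors $z_i$ so that the probability of success still tends to one. The map $\tilde M_i\mapsto T_i$ is Lipschitz in operator norm. This follows from Weyl's inequality and the integrability of the Fourier transform of $\varphi'$. The iterates always satisfy $\|X_i\|\le r\sqrt\delta$. The derivative bounds of Section~\ref{sec:prelim} then show, by induction on $i$, that $g\mapsto X_i$ is $C/\sqrt N$-Lipschitz on $\cG$, with $C$ independent of $N$. We compose with the nearest point projection onto the convex set $\cG$ to obtain a Lipschitz algorithm defined for all $g$. Since $\epsilon$ was arbitrary, the proof is complete. \qed

\section{Free Constraints --- The Case of Equality}\label{sec:free}

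For $\Phi\in\Gamma_n$, put
\[
r_j=\Phi_{jj}^{1/2},\qquad s_j=\xi_{jj}''(\Phi_{jj})^{1/2},\qquad\omega_{jk}(\Phi)=s_js_k-\xi_{jk}''(\Phi_{jk}).
\]
The functions $\omega_{jk}$ control the loss in the first inequality of \eqref{eq:trivial}.

\begin{lem}\label{lem:omega}
Under the assumption of Theorem~\ref{th:main}, we have $\omega_{jk}\ge0$. If $r_j,r_k>0$, then $\omega_{jk}=0$ if and only if $|\Phi_{jk}|=r_jr_k$ and the sequences $(\beta_p(j)r_j^p)_p$ and $(\beta_p(k)r_k^p)_p$ are proportional.
\end{lem}

\begin{proof}
Since $|\Phi_{jk}|\le r_jr_k$, the Cauchy--Schwarz inequality gives
\[
\xi_{jk}''(\Phi_{jk})\le\sum_pp(p-1)\beta_p(j)r_j^{p-2}\beta_p(k)r_k^{p-2}\le s_js_k.
\]
For $r_j,r_k>0$, the second inequality is an equality exactly when the sequences are proportional. In that case $\beta_p(j)\beta_p(k)>0$ for some $p\ge4$, so the first is an equality exactly when $|\Phi_{jk}|=r_jr_k$.
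\end{proof}

\begin{lem}\label{lem:limit}
If $Q$ is free, there is a nondecreasing Lipschitz path $\Phi:[0,n]\to\Gamma_n$ from $0$ to $Q$ such that each $\Phi_{jk}$ is constant on every interval where $\omega_{jk}(\Phi(t))>0$.
\end{lem}

\begin{proof}
Let $0\le\Phi\le Q$ and let $A\in\Gamma_n$ have trace one. Take vectors $u_j,v_j$ that attain $f(\Phi,A)$ in \eqref{eq:fid}. Then $\|v_j\|=s_j\|u_j\|$, so each term on the right of
\[
d(\Phi,A):=\sum_js_jA_{jj}-f(\Phi,A)=\sum_j\big(s_j\|u_j\|^2-\langle u_j,v_j\rangle\big)
\]
is nonnegative. Hence $\|v_j-s_ju_j\|^2\le2s_jd(\Phi,A)$, and
\begin{equation}\label{eq:deficit}
\omega_{jk}(\Phi)|A_{jk}|=\big|\langle s_ju_j,s_ku_k\rangle-\langle v_j,v_k\rangle\big|\le C\sqrt{d(\Phi,A)}.
\end{equation}
Let $\Phi^m$ be a maximizing sequence in \eqref{eq:paths}, parametrized by the trace. Along every path, $\int\sum_js_j\Phi_{jj}'=\sum_jE_j$. As $Q$ is free, it follows that $\int d(\Phi^m,(\Phi^m)')\to0$. By \eqref{eq:deficit}, $\int\omega_{jk}(\Phi^m)|(\Phi^m_{jk})'|\to0$.

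The paths are $1$-Lipschitz, so a subsequence converges uniformly to a path $\Phi$. On a compact interval where $\omega_{jk}(\Phi)>0$, the total variation of $\Phi^m_{jk}$ tends to zero along this subsequence. Thus $\Phi_{jk}$ is constant there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textit{Necessity.} Let $\Phi$ be the path in Lemma~\ref{lem:limit}. Define $x_j\in L^2([0,n];\R^n)$ by $x_j(t)=\Phi'(t)^{1/2}e_j$, and write $x_j^t=x_j\mathbf 1_{[0,t]}$. Then $\Phi_{jk}(t)=\langle x_j^t,x_k^t\rangle$. The times at which $x_j^t$ and $x_k^t$ are linearly dependent form an interval $[0,t_{jk}]$. After $t_{jk}$ we have $\omega_{jk}>0$ by Lemma~\ref{lem:omega}, so
\begin{equation}\label{eq:freeze}
Q_{jk}=\big\langle x_j^{t_{jk}},x_k^{t_{jk}}\big\rangle.
\end{equation}
It follows that $Q_{jk}\ne0$ if and only if $x_j^t$ and $x_k^t$ are nonzero and proportional for some $t$. This is an equivalence relation on the copies. For transitivity, use the smaller of the two times.

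Fix a class, and let $t_0$ be the smallest $t_{jk}$ within it. Then $x_j^{t_0}=a_je$ throughout the class, for a nonzero vector $e$ and nonzero reals $a_j$. The functions $y_j=x_j/a_j$ satisfy $y_j^t=y_k^t$ exactly when $t\le t_{jk}$. Having done this in each class, set $U_{jk}=Q_{jk}/(a_ja_k)$. This vanishes between classes. Within a class, \eqref{eq:freeze} gives $U_{jk}=\|y_j^{t_{jk}}\|^2$.

If $j,k,l$ lie in one class and $t=\min(t_{jk},t_{kl})$, then $y_j^t=y_k^t=y_l^t$. Hence
\[
U_{jl}\ge\|y_k^t\|^2=\min(U_{jk},U_{kl}).
\]
In all other cases this minimum is zero. So $U$ is ultrametric.

Finally, let $U_{jk}>0$, and suppose that $(\beta_p(j)a_j^p)_p$ and $(\beta_p(k)a_k^p)_p$ are not proportional. Let $t_*<t_{jk}$ be the last time at which $y_j^t=0$. On $(t_*,t_{jk})$ we have $r_j/|a_j|=r_k/|a_k|>0$, so $\omega_{jk}>0$ by Lemma~\ref{lem:omega}. Then $Q_{jk}=\Phi_{jk}(t_{jk})=\Phi_{jk}(t_*)=0$, a contradiction.

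\textit{Sufficiency.} Given $a$ and $U$, consider the piecewise linear path
\[
\Phi_{jk}(t)=a_ja_k\min(t,U_{jk}),\qquad0\le t\le\max_jU_{jj}.
\]
By \eqref{eq:three}, $U_{jj}\ge U_{jk}$, and $U_{jk}>t$ defines an equivalence relation on $\{j:U_{jj}>t\}$. So $\Phi'(t)$ is a sum of positive semidefinite blocks of rank one, and $\Phi$ is a nondecreasing path from $0$ to $Q$.

If $\Phi_{jk}'(t)\ne0$, then $r_j=|a_j|\sqrt t$, $r_k=|a_k|\sqrt t$ and $|\Phi_{jk}|=r_jr_k$. Lemma~\ref{lem:omega} gives $\omega_{jk}=0$. Therefore $\xi''(\Phi)\odot\Phi'=(s_js_k\Phi_{jk}')_{j,k}$, and we may take $v_j=s_ju_j$ in \eqref{eq:fid}. This gives $f(\Phi,\Phi')\ge\sum_js_j\Phi_{jj}'$, which integrates to $\sum_jE_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
After a sign flip, we may take all $a_j>0$ in Theorem~\ref{th:main}.

(a) With two degrees present, the proportionality condition says that $a_j=a_k$ whenever $U_{jk}>0$. Then $Q$ inherits \eqref{eq:three} from $U$. For the converse, take $a_j=1$ and $U=Q$.

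(b) The proportionality condition is now vacuous. Condition \eqref{eq:four} is unchanged when the entries are multiplied by $a_ja_k$, so for necessity we check it for an ultrametric $U$. By symmetry, assume that $U_{jl}$ is the largest of the four entries on its right side. Then \eqref{eq:three} gives $U_{jk}\ge U_{kl}$ and $U_{lm}\ge U_{jm}$, and \eqref{eq:four} follows.

Conversely, let $Q$ be tree-like. Taking $l=m$ in \eqref{eq:four} gives $Q_{jk}\ge Q_{jl}Q_{kl}$, so $Q_{jk}>0$ is an equivalence relation. We use the classical passage from a rooted tree to its Gromov product. Choose a root $o$ in each class, put $a_j=Q_{jo}$ for $j$ in that class, and let $U_{jk}=Q_{jk}/(a_ja_k)$. For $j,k,l$ in one class, dividing
\[
Q_{jl}Q_{ko}\ge\min(Q_{jk}Q_{lo},\,Q_{jo}Q_{kl})
\]
by $a_ja_ka_l$ gives \eqref{eq:three}. In all other cases the right side of \eqref{eq:three} is zero.
\end{proof}

\section{Ground State Energy --- Gaussian Comparison}\label{sec:gs}

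In this section the model is pure, with even $p\ge4$ and $\beta_p(j)=1$. Every $X$ can be written as $O(X^\T X)^{1/2}$ with $O^\T O=I$. If $X^\T X$ is close to $Q$, then $X$ is close to $OQ^{1/2}$, which satisfies the constraint exactly. Theorem~\ref{th:formula}(a) and the concentration of the maximum therefore give $\ALG(Q)\le\GS(Q)$.

The next lemma is a zero temperature, one-step form of the interpolation bound in \cite{PT,Ko}. We include a direct proof, which also covers singular constraints. We write $\Sum$ for the sum of the entries of a matrix.

\begin{lem}\label{lem:slepian}
Let $\Xi=pQ^{\odot(p-1)}$ and $\theta=(p-1)\Sum(Q^{\odot p})$. If $y>0$ and $\Lambda>y\Xi$, then
\[
2\GS(Q)\le\langle\Lambda,Q\rangle-\frac1y\log\det(I-y\Lambda^{-1}\Xi)-y\theta.
\]
\end{lem}

\begin{proof}
Let $\sigma_i\in\R^n$ be the rows of $\sigma$. Let $z$ be standard Gaussian and let $z_1,\dots,z_N$ be centered Gaussian vectors with covariance $\Xi$, all independent of each other and of $g$. On $\{R(\sigma)=Q\}$, compare the processes
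\[
H_N(\sigma)+\sqrt{N\theta}\,z\qquad\text{and}\qquad\sum_{i\le N}\langle z_i,\sigma_i\rangle.
\]
Their variances agree. The first has the larger covariances, because $x^p+(p-1)q^p\ge pxq^{p-1}$ for all real $x$ and $q$. By Slepian's inequality, its maximum is stochastically smaller. The second process is at most $\frac N2\langle\Lambda,Q\rangle+\frac12\sum_i\langle\Lambda^{-1}z_i,z_i\rangle$. Hence
\[
e^{y^2N\theta/2}\,\E e^{y\max H_N}\le e^{yN\langle\Lambda,Q\rangle/2}\det(I-y\Lambda^{-1}\Xi)^{-N/2},
\]
and Jensen's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:markov}]
The constraint is free by Theorem~\ref{th:main}, with $a_j=e^{-\tau j}$ and $U_{jk}=e^{2\tau\min(j,k)}$. It remains to prove the last inequality. Put
\[
b=(p-1)\tau,\qquad\alpha=\frac{\cosh b-\cosh\tau}{\sinh b},\qquad\lambda=\sqrt{p(p-1)},\qquad\Lambda=\lambda I,\qquad y=\frac{\alpha\lambda}p.
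\]
Then $I-y\Lambda^{-1}\Xi=I-\alpha(e^{-b|j-k|})_{j,k}$ is the Toeplitz matrix with the positive symbol
\[
\phi(t)=1-\frac{\alpha\sinh b}{\cosh b-\cos t}=\frac{\cosh\tau-\cos t}{\cosh b-\cos t}.
\]
Its eigenvalues are $\int\phi|P_i|^2\frac{dt}{2\pi}$, where the $P_i$ are orthonormal trigonometric polynomials with $\sum_i|P_i|^2=n$. So it is positive definite, and Jensen's inequality gives
\[
\log\det(I-y\Lambda^{-1}\Xi)\ge n\int_0^{2\pi}\log\phi(t)\,\frac{dt}{2\pi}=n(\tau-b)=-n(p-2)\tau.
\]
Summing geometric series,
\[
\Sum(Q^{\odot p})\ge n\coth\frac{p\tau}2-\frac1{2\sinh^2(p\tau/2)}\ge\frac{2n}{p\tau}-\frac2{p^2\tau^2}.
\]
Since $\alpha=\frac{p(p-2)}{2(p-1)}\tau(1+O(\tau^2))$, Lemma~\ref{lem:slepian} yields
\[
\frac{2\GS(Q)}n\le\lambda+\frac{2(p-1)}\lambda-\frac{(p-2)\lambda}p+C_p\Big(\tau^2+\frac1{n\tau}\Big).
\]
The first three terms add up to $4\lambda/p=2E_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:worst}]
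The path $\Phi(t)=tQ$ in \eqref{eq:paths} gives the first inequality in \eqref{eq:factor}. For the last one, let $y\to0$ in Lemma~\ref{lem:slepian} and optimize over $\Lambda$ using \eqref{eq:fid}. It remains to estimate $\inf_QF(Q)$. Let $u_1,\dots,u_n$ be unit vectors with Gram matrix $Q$. Then $F=F(Q)$ is the nuclear norm of
\[
P=\sum_ju_j\big(u_j^{\otimes(p-1)}\big)^\T,\qquad\text{and}\qquad\|P\|^2=\sum_{j,l}\langle u_j,u_l\rangle^p.
\]

For the upper bound, take the $u_j$ independent and uniform on the unit sphere of $\R^k$, with $k=\lceil n^{2/p}\rceil$. Then $\E\|P\|^2\le n+C_pn^2k^{-p/2}\le(1+C_p)n$. Since $F\le\sqrt k\|P\|$, some realization has $F=O(n^{1/2+1/p})$.

For the lower bound, let $Q$ be arbitrary and fix $s>0$. Let $\Pi$ project onto the left singular vectors of $P$ with singular value above $s$. Its rank $k$ is at most $F/s$. Put $v_j=(I-\Pi)u_j$. The matrix $P'=(I-\Pi)P(I-\Pi)^{\otimes(p-1)}$ has operator norm at most $s$ and nuclear norm at most $F$. As $p$ is even,
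\[
\sum_j\|v_j\|^{2p}\le\sum_{j,l}\langle v_j,v_l\rangle^p=\|P'\|^2\le sF.
\]
Next, as in the Welch bound \cite{Wel}, we test $P$ against the tensor $\Pi^{\otimes p/2}$. Viewed as a matrix of the same shape as $P$, this tensor has operator norm $k^{(p-2)/4}$. Thus
\[
\sum_j\|\Pi u_j\|^p=\langle P,\Pi^{\otimes p/2}\rangle\le F\,(F/s)^{(p-2)/4}.
\]
For each $j$, one of $\|v_j\|^2$ and $\|\Pi u_j\|^2$ is at least $1/2$. Adding the two bounds with $s=F^{(p-2)/(p+2)}$ gives $2^{-p}n\le2F^{2p/(p+2)}$. Hence $F\ge c_pn^{1/2+1/p}$.
\end{proof}

\end{document}
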